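# Circular Motion Control for Turn-Rate-Limited Unicycle Robots in Rounded Convex Geofences: The Maximal Domain and an Exact Criterion for Continuous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that cannot stop must begin to turn well before it reaches a geofence. Singh and Jain stabilized a constant-speed unicycle on a circle inside a nonconcentric circular fence, from initial states in a tube around the orbit and with no prescribed limit on the turn rate. This paper solves that problem under every turn-rate limit compatible with the orbit, and from every initial state from which it can be solved at all. The fence may be any bounded convex region, provided that the robot starts in its *filling*, the union of the minimum-turning discs that fit inside it. For circular and other rounded fences, the filling is the whole region. We describe the maximal domain explicitly and construct a controller that covers it with at most two switches. We then prove that a continuous controller covers it if and only if the filling has diameter at most four turning radii and slides freely in a disc of three turning radii. In that case one smooth static law suffices.

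**Index Terms.** Geofencing control, circular motion control, unicycle robot, bounded curvature, maximal domain, barrier Lyapunov function.

## I. Introduction

Geofencing is hardest for vehicles that must keep moving and can steer only at a limited rate. Some positions and headings inside the fence already commit such a vehicle to crossing it. Others allow it to stay inside but not to circle in the required direction. A geofencing controller should therefore be measured against the set of states from which its task is physically possible.

Circular motion within a concentric boundary was studied in [1], and motion around polar curves in [2]. Singh and Jain [3] treated a nonconcentric circular boundary by combining a Möbius transformation with a barrier Lyapunov function (BLF) [4]. Their problem is posed for every initial position inside the fence. Their main result [3, Theorems 4 and 5] solves it when the transformed initial error is smaller than the gap between the transformed circles, which restricts both position and heading. The turn-rate bound in [3, Theorem 8] diverges at the edge of this set. Later work treats teams with controllable speed, using the same transformation [5] or higher-order barrier functions in an annulus [6].

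Turning circles are a standard tool for bounded-curvature motion [7]. Trende and Ögren [8] use them to find the maximal safe set for a single moving half-plane. Shortest paths and reachable positions in convex polygons are studied in [9] and [10], from which we take the notion of filling. Merely staying inside a circle is the stationary-target case of the classical surveillance-evasion game [11], and we do not claim that safe set as new. Discontinuous stabilizers exist in great generality [12], and topological obstructions to continuous feedback are well known [13], [14]. To our knowledge, earlier work determines neither the maximal domain for reaching an oriented orbit in a convex fence nor the fences for which continuous feedback attains it.

*Summary of Contributions:* Let $R$ be the minimum turning radius. We consider any bounded convex fence, any circular orbit of radius at least $R$ inside it, and initial positions in the filling.

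1. We show that the problem is solvable exactly when a fixed template attached to the robot contains the center of a turning disc that fits in the fence.
2. We solve it from all these states, within the turn-rate limit and with at most two switches. Convergence is exponential if the orbit radius exceeds $R$.
3. We characterize the fences for which switching can be avoided. For all other fences, even time-varying and dynamic continuous controllers fail.

For the circular fence of radius $\mu$ in [3], one smooth law covers the maximal domain if $\mu\le 2R$. If $\mu>2R$, one switch suffices and no continuous controller does.

*Paper Structure:* Section II reviews fillings. Section III states the problem and the main theorem. Section IV proves the necessary condition, and Section V designs the controller. Section VI settles the existence of continuous controllers. Section VII specializes the results to the setting of [3], and Section VIII concludes.

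*Preliminaries:* We identify the plane with $\mathbb C$ and write $\langle z_1,z_2\rangle=\Re(z_1^*z_2)$ and $\mathbb R_+=[0,\infty)$. Open and closed discs are $D(c,s)$ and $\bar D(c,s)$. The support function of a bounded convex set $K$ is $h_K(n)=\sup_{z\in K}\langle z,n\rangle$. Smooth means $C^\infty$. Lengths are measured in units of $R$, except in the statements of Section VII.

## II. A Review of Convex Fences and Their Fillings

Let the fenced region $\mathcal G$ be bounded, open and convex, and let it contain a closed unit disc. Define

$$\mathcal A=\{c:\bar D(c,1)\subset\mathcal G\},\qquad \mathcal Z=\mathcal A+\bar D(0,1),\qquad h=h_{\mathcal A}.$$

Both sets are open and convex, $h_{\mathcal Z}=h+1$ on unit vectors, and $\operatorname{diam}\mathcal Z=\operatorname{diam}\mathcal A+2$. The set $\mathcal Z$ is the *filling* [10]. We call the fence *rounded* if $\mathcal Z=\mathcal G$, as is the case for a disc. For a polygon, the filling omits only pockets at the corners.

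**Definition 1 (Wide, narrow and sliding fences).** The fence is *wide* if $\operatorname{diam}\mathcal Z>4$ and *narrow* otherwise. Its filling *slides freely in a disc of radius 3* if $\mathcal Z\subset D(z-3n,3)$ for every $z\in\partial\mathcal Z$ with outer unit normal $n$. Equivalently,

$$\mathcal A\subset D(p-2n,2)\quad\text{for every }p\in\partial\mathcal A\text{ and every outer unit normal }n\text{ at }p.\tag{1}$$

## III. System Model and Problem Description

### A. System Model

The robot has constant speed $v$ and a measurable turn rate with $|\omega|\le\bar\omega$, so that $R=v/\bar\omega$. In units with $v=\bar\omega=1$, its state $x=(r,\theta)$ obeys

$$\dot r=\tau:={\rm e}^{i\theta},\qquad \dot\theta=\omega,\qquad |\omega|\le1.$$

Along a trajectory, $\theta$ is taken to be continuous and real-valued. The left and right turning centers satisfy

$$c_\pm=r\pm i\tau,\qquad \dot c_\pm=(1\mp\omega)\tau.\tag{2}$$

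Thus neither center can move backward.

### B. Problem Description

Let the desired orbit $\mathcal C:|z|=r_d$ lie in $\mathcal G$. As in [3], anticlockwise motion on $\mathcal C$ corresponds to the vanishing of $e=r+ir_d\tau$. The clockwise case follows by reflection.

**Problem 1.** Given $x(0)$ with $r(0)\in\mathcal Z$, choose $|\omega|\le1$ so that $r(t)\in\mathcal G$ for all $t\ge0$ and $e(t)\to0$.

Since $\frac{d}{dt}\langle e,\tau\rangle=1-r_d\omega+\omega\langle e,i\tau\rangle$, every solution satisfies

$$\theta(t)/t\to1/r_d.\tag{3}$$

Hence $r_d\ge1$ is necessary, and we assume it throughout. The next lemma is a version of the pocket lemma of [9], [10]. It is proved in the Appendix.

**Lemma 1 (Solutions stay in the filling).** Every solution of Problem 1 has $r(t)\in\mathcal Z$ for all $t\ge0$.

### C. Main Result

A point $p$ has body coordinate $w=X+iY=\tau^*(p-r)$. In this frame, $c_\pm$ become $\pm i$ and $\mathcal A$ becomes $\mathcal A_x=\tau^*(\mathcal A-r)$. Let

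$$T_+=\{X\ge0,\ Y\le1,\ |w+i|\ge2\},\qquad \Pi=\{X\ge0,\ |Y|\le1\},$$

and let $T_-$ be the mirror image of $T_+$ in the real axis. Define the template $T$ and the open set $\mathcal B$ by

$$T=\begin{cases}T_+,&\text{narrow fence},\\ \Pi\cap(T_+\cup T_-),&\text{wide fence},\end{cases}\qquad \mathcal B=\{x:\ r\in\mathcal Z,\ \mathcal A_x\cap T\ne\emptyset\}.$$

The template always contains the ray $i+\mathbb R_+$. For a wide fence, it also contains $-i+\mathbb R_+$.

We call a controller *continuous* if, for each $t$, the state $x(t)$ depends continuously on $x(0)$. This covers locally Lipschitz feedback, whether static, time-varying, or dynamic with a continuous initialization.

**Theorem 1 (Solution to Problem 1).** Let $\mathcal G$ be a bounded open convex set containing $\mathcal C$, and let $r_d\ge1$.

(a) Problem 1 is solvable from $x(0)$ if and only if $x(0)\in\mathcal B$. For a wide fence, no control even keeps the robot in $\mathcal Z$ from a state outside $\mathcal B$.

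(b) The controller of Section V-C solves Problem 1 on all of $\mathcal B$ with at most two switches. It makes the orbit $\{e=0\}$ asymptotically stable, and locally exponentially stable if $r_d>1$.

(c) A continuous controller solving Problem 1 on all of $\mathcal B$ exists if and only if the fence is narrow and (1) holds. In that case the static law (9) is such a controller, and it is smooth on $\mathcal B$.

## IV. Necessary Condition on the Initial State

We examine a trajectory up to the time at which its headings first span a half-turn. The same threshold is used in [15] to classify curves of bounded curvature.

**Lemma 2 (First U-turn).** Suppose that $r(t)\in\mathcal Z$ for all $t\ge0$.

(a) There is a first time $t_1$ at which $\theta([0,t_1])$ is an interval of length $\pi$. We call the first U-turn *left* if $\theta(t_1)$ is the upper end of this interval, and *right* if it is the lower end.

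(b) If the fence is narrow and $\theta(t)\to+\infty$, the first U-turn is left.

*Proof.* (a) Otherwise $\theta$ stays in some interval $[\alpha,\alpha+\pi]$. The function $\sin(\theta-\alpha)$ is then nonnegative and Lipschitz. It is integrable because $r$ is bounded, so it tends to zero. Thus $\theta$ converges and $r$ is unbounded, a contradiction.

(b) Suppose that the first U-turn is right. Then $\theta$ attains its global minimum $\alpha$ at some $t_2\ge t_1$, and it takes the value $\alpha+\pi$ both before and after $t_2$. Let $t'<t_2<t''$ be the nearest such times. Then

$$\langle r(t'')-r(t'),i{\rm e}^{i\alpha}\rangle\ge\int_{t'}^{t''}\sin(\theta-\alpha)\,|\dot\theta|\,dt\ge4.$$

This is impossible in an open set of diameter at most 4. ∎

**Theorem 2 (Necessity).** Suppose that $r(t)\in\mathcal Z$ for all $t\ge0$. If the fence is narrow, suppose also that $e(t)\to0$. Then $x(0)\in\mathcal B$.

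*Proof.* We may assume that the first U-turn is left. For a narrow fence this follows from (3) and Lemma 2, and for a wide fence from the symmetry of $T$. Use coordinates with $r(0)=0$ and $\theta(0)=0$. Write $\theta([0,t_1])=[\gamma_0-\frac\pi2,\gamma_0+\frac\pi2]$, where $|\gamma_0|\le\frac\pi2$. We claim that, with $n={\rm e}^{i\gamma}$,

$$h(n)>\langle i,n\rangle\quad\text{for }-\tfrac\pi2\le\gamma\le\gamma_0,\tag{4}$$

$$h(n)>\langle -i,n\rangle\quad\text{for }\gamma_0\le\gamma\le\tfrac\pi2,\tag{5}$$

$$h(n)>\langle -i,n\rangle+2\quad\text{for }\gamma=\gamma_0.\tag{6}$$

For (4), let $t$ be the first time with $\theta=\gamma+\frac\pi2$. Until then $\langle\tau,n\rangle\ge0$, so $\langle c_+,n\rangle$ is nondecreasing by (2). Since $c_+(t)=r(t)-n$, we obtain $\langle i,n\rangle\le\langle r(t),n\rangle-1<h(n)$. The same argument with $c_-$ and the heading $\gamma-\frac\pi2$ gives (5).

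For (6), both $\langle c_\pm,n\rangle$ are nondecreasing on $[0,t_1]$. At a time $t_0<t_1$ with $\theta=\gamma_0-\frac\pi2$, we have $c_+=c_-+2n$. Therefore

$$\langle -i,n\rangle+2\le\langle c_+(t_0),n\rangle\le\langle c_+(t_1),n\rangle=\langle r(t_1),n\rangle-1<h(n).$$

By (6), there is $P=X+iY\in\mathcal A$ with

$$X\cos\gamma_0+(Y+1)\sin\gamma_0>2.\tag{7}$$

In particular, $|P+i|>2$ and $\langle P\pm i,{\rm e}^{i\gamma_0}\rangle>0$.

We use the following fact. If $-\frac\pi2\le\gamma_1<\gamma_2\le\frac\pi2$ and $\langle u,{\rm e}^{i\gamma_1}\rangle>0>\langle u,{\rm e}^{i\gamma_2}\rangle$, then $\Im u<0$. Indeed, $-i$ is a nonnegative combination of ${\rm e}^{i\gamma_1}$ and $-{\rm e}^{i\gamma_2}$.

Suppose now that $\mathcal A\cap T=\emptyset$. Separating $\mathcal A$ from the ray $i+\mathbb R_+$ gives $|\gamma|\le\frac\pi2$ with $h({\rm e}^{i\gamma})\le\langle i,{\rm e}^{i\gamma}\rangle$. By (4), $\gamma>\gamma_0$. The fact, applied to $u=P-i$, gives $Y<1$.

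*Case I: wide fence.* Separating $\mathcal A$ from $-i+\mathbb R_+$ likewise gives an angle, which is less than $\gamma_0$ by (5). The fact, applied to $u=-(P+i)$, gives $Y>-1$.

*Case II: narrow fence.* The set $\mathcal A$ meets $\bar D(0,1)$ and has diameter at most 2, so $Y>-3$.

In both cases $|Y+1|<2$, and (7) forces $X>0$. Hence $P\in T$, a contradiction. ∎

## V. Control Design

### A. Safety and Hard Turns

Define the open sets

$$\mathcal L_\pm=\{x:c_\pm\in\mathcal A\}\ \subset\ \mathcal S_\pm=\{x:\ r\in\mathcal Z,\ (c_\pm+\mathbb R_+\tau)\cap\mathcal A\ne\emptyset\}.$$

**Lemma 3 (Safety of the template).**

(a) If $r(0)\in\mathcal Z$ and $\mathcal A_{x(t)}$ meets $T$ for all $t\in[0,t_1]$, then $r(t)\in\mathcal Z$ on $[0,t_1]$.

(b) Suppose that $r(0)\in\mathcal Z$ and that $P\in\mathcal A$ has body coordinate in $T\cap T_+$. Under $\omega=-1$, the ray $c_++\mathbb R_+\tau$ reaches $P$ within time $\pi$. Until then the state stays in $\mathcal B$, and at that time it is in $\mathcal S_+$.

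*Proof.* (a) Suppose that $r$ reaches $\partial\mathcal Z$ for a first time $t>0$, and take $w=X+iY\in\mathcal A_x\cap T$ at that time.

We may assume that $w\in\Pi$. Indeed, if $Y<-1$, the fence is narrow. Choose $w_1\in\overline{\mathcal A_x}$ with $|w_1|\le1$. The segment $[w,w_1]$ meets the line $Y=-1$ at a point $w_2$, and $|w-w_2|<2\le|w+i|$ forces $\Re w_2>0$. Hence $w_2\ne w_1$, and $w_2\in\mathcal A_x\cap\Pi$.

Since $|Y|\le1$, we have $r+X\tau\in\mathcal Z$. The outer normal $n$ of $\mathcal Z$ at $r$ therefore satisfies $\langle\tau,n\rangle<0$. The robot was then outside $\mathcal Z$ just before $t$, a contradiction.

(b) Under $\omega=-1$, the body coordinate $w$ of $P$ rotates anticlockwise about $-i$ at unit rate. The angle $\arg(w+i)$ starts in $[-\frac\pi2,\arcsin(2/|w+i|)]$. Until it reaches the upper end, $X\ge0$ and $Y$ increases to 1. Thus $w$ stays in $T$, and (a) applies. ∎

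### B. A Smooth Law Within the Turn-Rate Limit

We place the BLF on the center of a circle tangent to the robot's path. The radius of this circle equals 1 near the fence and $r_d$ near the orbit. Fix $b>r_d-1$ with $\bar D(0,b)\subset\mathcal A$, and choose:

- a smooth nondecreasing $\eta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$;
- a smooth radial $\rho:\mathbb C\to[1,r_d]$ with $\rho=r_d$ near $0$, $\rho=1$ outside $D(0,b)$, and $\sup|\nabla\rho|<1$.

With $\chi(s)=\int_0^s\eta$, define on $\mathcal A$

$$F(q)=\frac{|q|^2}{2}+\int_{|n|=1}\frac{\chi(\langle q,n\rangle-b)}{h(n)-\langle q,n\rangle}\,|dn|.$$

The integrand is a product of nonnegative, nondecreasing, convex functions of $\langle q,n\rangle$. Thus $F$ is smooth and strictly convex, and it equals $|q|^2/2$ on $\bar D(0,b)$. For $q\in\partial\mathcal A$, the denominator is Lipschitz in $n$ and vanishes at an outer normal, where the numerator is positive. By Fatou's lemma, $F\to\infty$ at $\partial\mathcal A$.

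Define the center $q=q(x)$ by

$$q=r+i\rho(q)\tau.\tag{8}$$

The right side is a contraction in $q$, so $(r,\theta)\mapsto(q,\theta)$ is a diffeomorphism. Either $q=c_+$ or both points lie in $D(0,b)$. Hence $\mathcal L_+=\{q\in\mathcal A\}$. Near the orbit, $q=e$.

Put $\sigma=\langle\nabla F(q),\tau\rangle$, $\ell=\langle c_+,i\tau\rangle$ and $\beta=\eta(\ell/b)$. The control law is

$$\omega_+=\begin{cases}\dfrac{1+(\rho(q)-1)\tanh\sigma-(1+\beta)\,\eta(-\sigma)}{\rho(q)},&x\in\mathcal L_+,\\[2mm] -\beta,&x\notin\mathcal L_+.\end{cases}\tag{9}$$

The numerator lies in $[-\rho,\rho]$, so $|\omega_+|\le1$.

**Theorem 3 (Control law $\omega_+$).**

(a) The law (9) is smooth on $\mathcal S_+$.

(b) It keeps $\mathcal L_+$ invariant and solves Problem 1 there. The orbit is asymptotically stable, and locally exponentially stable if $r_d>1$.

(c) Every trajectory starting in $\mathcal S_+$ stays there and enters $\mathcal L_+$ in finite time.

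*Proof.* (a) Only states with $c_+\in\partial\mathcal A$ need attention. For such a state, fix $s>0$ with $c_++s\tau\in\mathcal A$. At nearby states in $\mathcal L_+$, we have $q=c_+$, $\rho=1$ and, by convexity,

$$\sigma\le\frac{F(c_++s\tau)-F(c_+)}{s}\le-1.$$

Thus $\omega_+=-\beta$ on a full neighborhood of the state.

(b) Let

$$k=1-\rho\omega_+=(1+\beta)\eta(-\sigma)-(\rho-1)\tanh\sigma,\qquad J=1-\langle\nabla\rho,i\tau\rangle>0.$$

Differentiating (8) gives $\dot q=k\tau+i\dot\rho\tau$, and hence $\dot\rho=k\langle\nabla\rho,\tau\rangle/J$. The vectors $\nabla\rho$ and $\nabla F$ are parallel, so $\langle\nabla\rho,\tau\rangle\langle\nabla F,i\tau\rangle=(1-J)\sigma$. Consequently,

$$\dot F=k\sigma/J\le0.$$

The sublevel sets of $F(q(x))$ are compact subsets of $\mathcal L_+$. Hence $\mathcal L_+$ is invariant, and $r\in\bar D(c_+,1)\subset\mathcal Z$.

Along a trajectory with $\dot F\equiv0$, we have $k\equiv0$ and $\sigma\ge0$. Then $q$ is constant and $\dot\theta=1/\rho$, so $\tau$ takes every direction. This forces $\nabla F(q)=0$, that is, $q=0$. LaSalle's invariance principle [16, Theorem 4.4] gives $e\to0$. Stability holds because $F=|e|^2/2$ near the orbit.

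Near the orbit, $\tilde e=\tau^*e$ obeys the autonomous equation

$$\dot{\tilde e}=k-i\omega_+\tilde e=-(r_d-1)\Re\tilde e-i\tilde e/r_d+O(|\tilde e|^2).$$

The linear part has characteristic polynomial $s^2+(r_d-1)s+r_d^{-2}$, which is Hurwitz for $r_d>1$.

(c) By the proof of (a), $\omega_+=-\beta$ near $\mathcal S_+\setminus\mathcal L_+$. It therefore suffices to show that the globally smooth law $\omega=-\beta$ reaches $\mathcal L_+$ without leaving $\mathcal S_+$. Let $P=c_+(0)+s_0\tau(0)\in\mathcal A$ with $s_0>0$.

If $\ell(0)\le0$, the robot moves straight, $\ell$ is constant, and $c_+$ reaches $P$.

If $\ell(0)>0$, then $\ell$ stays positive, since the set $\{\ell\le0\}$ consists of complete straight trajectories. While $\langle P,i\tau\rangle>0$, define real $\kappa$ and $s$ by $\kappa P=c_++s\tau$. Then $\kappa=\ell/\langle P,i\tau\rangle>0$, $\kappa(0)=1$, $s(0)=s_0$, and

$$\dot\kappa P=(1+\beta+\dot s)\tau-s\beta\,i\tau.$$

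While $s\ge0$, the normal component gives $\dot\kappa\le0$. Hence $\langle P,i\tau\rangle\ge\ell>0$, so the representation persists, and $\kappa P\in\mathcal A$ by convexity. The tangential component gives $\frac{d}{dt}(s+\kappa|P|)\le-1$. Thus $s$ reaches zero in finite time, and then $c_+=\kappa P\in\mathcal A$.

In both cases the ray from $c_+$ meets $\mathcal A$ throughout, so $r\in\mathcal Z$ by Lemma 3(a). ∎

### C. The Switching Controller

For a wide fence, choose $Q,Q'\in\mathcal A$ with $|Q-Q'|=2$, and a closed disc $D'\subset\mathcal A$ centered at $Q'$. Let $\omega_-$ be the mirror image of the construction (9), designed for the clockwise unit circle about $Q$.

At $t=0$, the controller stores a point $P\in\mathcal A$ whose body coordinate $w$ lies in $T$. It takes $w\in i+\mathbb R_+$ if possible. Failing that, for a wide fence it takes $w\in-i+\mathbb R_+$ if possible. It then acts as follows, skipping stages of zero duration.

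- If $w\in T_+$, it applies $\omega=-1$ until $P\in c_++\mathbb R_+\tau$, and then $\omega_+$.
- Otherwise the fence is wide and $w\in T_-$. It applies $\omega=1$ until $P\in c_-+\mathbb R_+\tau$, then $\omega_-$ until $c_+\in D'$, and then $\omega_+$.

*Proof of Theorem 1(a) and (b).* Lemma 1 and Theorem 2 give both negative statements in (a).

Let $x(0)\in\mathcal B$. By Lemma 3(b) or its mirror image, the hard turn is safe and ends in $\mathcal S_+$ or $\mathcal S_-$, respectively. Under $\omega_-$, the mirror images of Theorem 3 and (3) give $r\in\mathcal Z$, $c_-\to Q$ and $\theta\to-\infty$. Hence $c_+=c_-+2i\tau$ reaches $D'$ in finite time, and the state is then in $\mathcal L_+$. Theorem 3 handles the last stage. States near the orbit lie in $\mathcal L_+$ and use only $\omega_+$, which gives the stability statements. ∎

## VI. Existence of Continuous Controllers

Theorems 4 and 5 below together prove Theorem 1(c).

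### A. When One Smooth Law Suffices

**Theorem 4 (Smooth law on the maximal domain).** If the fence is narrow and (1) holds, then $\omega_+$ is smooth on $\mathcal B$ and solves Problem 1 there.

*Proof.* Let $x\in\mathcal B\setminus\mathcal S_+$ and $w\in\mathcal A_x\cap T_+$. We claim that $\overline{\mathcal A_x}$ misses the backward ray $i-\mathbb R_+$.

Otherwise there is a boundary point $p=i-s$, with $s\ge0$, that has an outer unit normal $n$ with $\Re n\ge0$. Indeed, if the line $Y=1$ meets $\mathcal A_x$, take the front end of the chord. If it does not, it is a supporting line, and we take $n=i$.

The vector $u=w-p$ has $\Re u\ge0\ge\Im u$, so $\langle u,n\rangle\ge\Im u$. By (1),

$$2>|u+2n|\ge|u+2i|=|w+s+i|\ge|w+i|\ge2.$$

This contradiction proves the claim.

It follows that $c_+\notin\overline{\mathcal A}$ and $\mathcal A_x\subset\{Y<1\}$. Hence $\ell\ge h(i\tau)>b$, and $\omega_+=-1$ on a neighborhood of $x$. So $\omega_+$ is smooth on $\mathcal B$, and the closed loop follows the hard turn of Lemma 3(b) until it is in $\mathcal S_+$. Theorem 3 then applies. ∎

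### B. When Every Continuous Controller Fails

The argument refines the familiar left-or-right obstruction [13]. We find a curve of states, close to $\partial\mathcal B$, along which the robot must turn left at one end, must turn right at the other, and can nowhere keep its heading.

Consider states with heading $0$, where the direction of the real axis will be chosen below. Let $(y_0,y_1)=\Im\mathcal A$ and

$$\varphi(s)=\max\{\xi:\xi+is\in\overline{\mathcal A}\},\qquad y_0\le s\le y_1.$$

This function is concave and continuous, and it is locally Lipschitz on $(y_0,y_1)$. For $|Y|\le1$, the template is $\{X\ge\psi(Y)\}$. We record $\psi$ and define an interval $I$ as follows:

- for a wide fence, $\psi(Y)=\sqrt{4-(1+|Y|)^2}$ and $I=(y_0-1,y_1+1)$;
- for a narrow fence, $\psi(Y)=\sqrt{4-(1+Y)^2}$ and $I=(y_0-1,y_1-1)$.

In the narrow case, $y\in I$ implies $y_0-y>-1$, so the part of $T$ with $Y\le-1$ plays no role. Thus, for $y\in I$ and $x=(\xi+iy,0)$, the set $\mathcal A_x$ meets $T$ if and only if

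$$\xi<f(y):=\max\{\varphi(s)-\psi(s-y):\ y_0\le s\le y_1,\ |s-y|\le1\}.\tag{10}$$

The function $f$ is continuous. Put $r_y=f(y)+iy$. We call the points of the compact set $(\overline{\mathcal A}-r_y)\cap T$ the *contacts at $y$*. They are the points $\psi(s-y)+i(s-y)$ for which $s$ is a maximizer in (10).

**Lemma 4 (A curve on the boundary of $\mathcal B$).** Suppose that the fence is wide or that (1) fails. Then the real axis and points $y_a<y_b$ in $I$ can be chosen so that:

(a) The only contact at $y_a$ is $i$. For a wide fence, the only contact at $y_b$ is $-i$. For a narrow fence, all contacts at $y_b$ have $|Y|<1$ and $X>0$.

(b) The function $f$ is locally Lipschitz on $I$.

(c) For all small $\delta>0$ and all $y\in[y_a,y_b]$, the state $(r_y-\delta,0)$ lies in $\mathcal B$.

*Proof.* (a) For any axis, let $y+1$ be slightly larger than $y_0$, and write $s=y+1-d$. Concavity gives $\varphi(s)-\varphi(y+1)\le Ld$, with $L$ independent of such $y$. For small $d>0$, we have $\psi(1-d)=\sqrt{4d-d^2}>Ld$. Hence every $y_a$ close enough to $y_0-1$ has $i$ as its only contact. It remains to choose the axis and $y_b$.

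*Case I: wide fence.* Make a diameter of $\overline{\mathcal A}$ vertical, with some point of $\mathcal A$ to its right. Then

$$y_1-y_0>2,\qquad \varphi(y_0)=\varphi(y_1)<\varphi(s)\quad\text{for }y_0<s<y_1.\tag{11}$$

By the mirror image of the preceding argument, any $y_b$ close to $y_1+1$ works.

*Case II: narrow fence violating (1).* Since $\mathcal A$ is open, there are $p\in\partial\mathcal A$, an outer unit normal $n$ at $p$, and $P\in\mathcal A$ with $|P-p+2n|>2$. The chord $[p,P]$ then makes an angle less than $\arcsin(|P-p|/4)$ with the supporting line. Therefore one of the two minor arcs of radius 2 from $p$ to $P$ crosses that line. Moving $p$ slightly, we obtain a minor arc of radius 2 that has both ends in $\mathcal A$ and leaves $\overline{\mathcal A}$. These properties survive small translations.

A circle of radius 2 that is tangent to a supporting line at a point $p\in\partial\mathcal A$ has center $p\pm2n$. Here $p$ is the projection of $p+n\in\partial\mathcal Z$ onto $\overline{\mathcal A}$. These centers thus form two Lipschitz images of $\partial\mathcal Z$, which have zero area. Translate the arc so that its center is not among them.

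Place $c_-$ at this center, and let $c_+$ traverse the arc clockwise under $\omega=-1$. Stop when $c_+$ first meets $\partial\mathcal A$. Take the current heading as the real axis, and put $y_b=\Im r$. The horizontal line through $c_+$ is not a supporting line, so it meets $\mathcal A$, and $y_b\in I$. Its chord lies behind $c_+$, because $c_+$ arrives from inside $\mathcal A$. Thus $\Re r=\varphi(y_b+1)$.

The far end of the arc gives a point of $\mathcal A_x\cap T_+$, so $f(y_b)>\varphi(y_b+1)$ by (10). Hence $i$ is not a contact at $y_b$, as required.

(b) No maximizer in (10) has both $s\in\{y_0,y_1\}$ and $|s-y|=1$. For a narrow fence, this follows from the definition of $I$. For a wide fence, the only candidates are $(s,y)=(y_1,y_1-1)$ and $(y_0,y_0+1)$. By (11), the choices $s=y_1-2$ and $s=y_0+2$, respectively, give larger values.

Over a compact subinterval of $I$, the pairs $(y,s)$ with $s$ a maximizer form a compact set. So there is $\epsilon>0$ such that each pair has $s\in[y_0+\epsilon,y_1-\epsilon]$ or $|s-y|\le1-\epsilon$. For $|y'-y|<\epsilon/2$, test (10) at $y'$ with $s+y'-y$ in the first case and with $s$ in the second. This gives $f(y')\ge f(y)-L'|y'-y|$ with a uniform $L'$. Exchanging $y$ and $y'$ proves (b).

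(c) For $y\in I$, one of the heights $s=y\pm1$ lies in $(y_0,y_1)$. The line $\Im z=y$ therefore contains a point of $\mathcal Z$ with real part less than $\varphi(s)\le f(y)$. By compactness of $[y_a,y_b]$, it contains one behind $r_y-\delta$ for uniformly small $\delta$. By (10), $\mathcal A-(r_y-\delta)$ meets $T\cap\Pi$, so the line also contains a point of $\mathcal Z$ at or ahead of $r_y-\delta$. Convexity gives $r_y-\delta\in\mathcal Z$. ∎

**Theorem 5 (Obstruction to continuity).** If the fence is wide or (1) fails, no continuous controller solves Problem 1 on all of $\mathcal B$.

*Proof.* Suppose that one does. By Lemma 1 and Theorem 2, applied to the tails of its trajectories, it keeps $\mathcal B$ invariant.

For small $t>0$ and $y\in[y_a,y_b]$, start at $(r_y-t^2,0)\in\mathcal B$. Let $\Delta(y)\in[-t,t]$ be the heading at time $t$. Then $\Delta$ is continuous in $y$. By (2), uniformly in $y$,

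$$r(t)=r_y+t+O(t^2),\qquad c_\pm(t)=r_y\pm i+(t\mp\Delta)+O(t^2).\tag{12}$$

If $\Delta(y)=0$, then (10) gives $f(y)+t+O(t^2)<f(y+O(t^2))$. For small $t$, this contradicts Lemma 4(b). Thus $\Delta$ has no zero. We now show that it changes sign.

Since $x(t)\in\mathcal B$, some $P\in\mathcal A$ has body coordinate $w\in T$ at time $t$. By compactness, $w$ approaches the set of contacts at $y$ as $t\to0$.

At $y=y_a$, we have $w\to i$. Near $i$, points of $T$ satisfy $0\le1-Y\le X^2$. Thus $P-c_+(t)$ is zero or makes an angle $o(1)$ with the positive real axis. If $\Delta\le0$, then by (12) the nonzero vector $c_+(t)-(r_y+i)$ also makes such an angle. The point $r_y+i$ is the front end of a horizontal chord of $\mathcal A$, so it has an outer normal $n$ with $\Re n>0$. We obtain $\langle P-(r_y+i),n\rangle>0$, contradicting $P\in\mathcal A$. Hence $\Delta(y_a)>0$ for small $t$.

At $y=y_b$, the mirror argument gives $\Delta(y_b)<0$ for a wide fence. For a narrow fence, Lemma 4(a) gives a fixed $\epsilon>0$ such that $\Re(P-r_y)\ge\epsilon$ and $|\Im(P-r_y)|<1$ for small $t$. By (10), $P-r_y\notin T$, so $|P-r_y+i|<2$. If $\Delta\ge0$, then (12) yields

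$$|P-c_-(t)|^2\le|P-r_y+i|^2-2\epsilon t+O(t^2)<4,$$

contradicting $w\in T_+$. So again $\Delta(y_b)<0$.

The continuous function $\Delta$ thus changes sign without vanishing, which is impossible. ∎

## VII. Nonconcentric Circular Geofences

We return to the setting and units of [3]. The orbit is $|z|=1$, and the fence is $|z-\lambda|=\mu$ with $\mu>1+|\lambda|$. This fence is rounded, so every initial position inside it is covered.

**Corollary 1 (Maximal domain for a circular fence).** Let $R=v/\bar\omega\le1$, and let $\zeta={\rm e}^{-i\theta(0)}(r(0)-\lambda)$ satisfy $|\zeta|<\mu$.

(a) If $\mu>2R$, the problem is solvable if and only if

$$\Re\zeta\le0\qquad\text{or}\qquad\min\{|\zeta+iR|,|\zeta-iR|\}<\mu-R.$$

At most one switch is needed on this set, and no continuous controller covers it.

(b) If $\mu\le2R$, the problem is solvable if and only if

$$|\zeta+iR|<\mu-R\qquad\text{or}\qquad\big(\Re\zeta<0\ \text{ and }\ |\zeta-iR|>3R-\mu\big).$$

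The smooth law (9) covers this entire set.

*Proof.* Rescale to $R=1$. Then $\mathcal A_x=D(w_0,m)$, where $w_0=X_0+iY_0=-\zeta$, $m=\mu-1$ and $|w_0|<m+1$. For any $w$,

$$|w-w_0|^2-|i-w_0|^2=|w|^2-1-2XX_0+2Y_0(1-Y).\tag{13}$$

(a) Here $m>1$, and by symmetry we may take $Y_0\ge0$. If $X_0\ge0$, then $X_0+i\in\mathcal A_x$. If $X_0<0$, then (13) is nonnegative on $T$, so $\mathcal A_x$ meets $T$ exactly when it contains $i$. This gives the stated condition and shows that $\mathcal B=\mathcal S_+\cup\mathcal S_-$. From these states the controller switches at most once. Theorem 5 gives the last claim.

(b) Here $m\le1$, so (1) holds and Theorem 4 applies.

Let $X_0\le0$ and $w\in T_+$. Since $|w|^2\ge3-2Y$, expression (13) is at least $2(1-Y)(1+Y_0)$, which is nonnegative if $Y_0\ge-1$. If $Y_0<-1$, then $|w-w_0|\ge|w-iY_0|>2-m\ge m$. So for $X_0\le0$, the disc $\mathcal A_x$ meets $T_+$ exactly when it contains $i$.

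For $X_0>0$, the condition $|w_0+i|>2-m$ is clearly necessary. If it holds, the convex set $\mathcal A_x\cap\{X>0\}$ contains a point with $|w+i|>2$ and a point with $Y<1$. Either the first point is in $T_+$, or the segment between them meets $i+\mathbb R_+$. ∎

**Example 1 (Comparison with [3]).** Take $\lambda=1/2$ and $\mu=\sqrt{5/2}$, as in the simulations of [3]. In the notation of that paper, $\delta_T/|\alpha|<0.265$ for either root $\alpha$. At each position, its hypothesis $|\mathcal E(0)|<\delta_T$ confines the heading to an arc of length at most $2\arcsin0.265$. For either root, it therefore covers less than 9% of the volume of the state space inside the fence.

Now let $\bar\omega>2v/\mu$, for instance $\bar\omega=1.27v$. The set in Corollary 1(a) contains the half-disc $\Re\zeta\le0$ and the two discs $D(\pm i\mu/2,\mu/2)$. It thus covers at least 75% of that volume. Moreover, $\mathcal L_+$ contains every state with $|r-\lambda|<\mu-2R$. The smooth law (9) alone therefore handles any given compact set of initial states once $\bar\omega$ is large enough.

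## VIII. Conclusion and Further Remarks

For initial positions in the filling of a bounded convex fence, we determined exactly when a turn-rate-limited unicycle can safely reach a prescribed circular orbit, and we gave a controller that does so whenever it is possible. A filling of diameter greater than $4R$ lets the robot reverse its sense of rotation, but it rules out continuous control on the maximal domain. For smaller diameters, continuous control is possible exactly when the filling slides freely in a disc of radius $3R$.

The results concern the kinematic model with exact state measurements. Initial positions in the corner pockets of a fence that is not rounded are not covered, nor are nonconvex fences.

## Appendix: Proof of Lemma 1

Choose $p\in\mathcal A$ with $r(0)\in\bar D(p,1)$. The union of $\bar D(p,1)$, $\mathcal C$ and the trajectory is compact, so its convex hull $K$ is a compact subset of $\mathcal G$. Put $g(m)=h_K(m)-|m|$.

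Fix a unit vector $n$. The maximum of $\langle\cdot,n\rangle$ over $K$ is attained on $\partial D(p,1)$, on $\mathcal C$, or at some $r(t)$ with $t>0$. In each case the maximizer is an interior point $z(0)$ of a unit-speed curve $z(\cdot)$ in $K$ with curvature at most 1. Orient this curve so that $z'(s)=in\,{\rm e}^{i\vartheta(s)}$ with $|\vartheta(s)|\le|s|$. For small $\delta$ of either sign and $m=n{\rm e}^{i\delta}$,

$$\langle z(\delta)-z(0),m\rangle=\int_0^\delta\sin(\delta-\vartheta(s))\,ds\ge1-\cos\delta.$$

Hence $g(m)\ge\langle z(0)-n,m\rangle$, with equality at $m=n$. By homogeneity, $g$ has a local linear support at every nonzero point.

A continuous function of one variable with a local supporting line at every point is convex. So $g$ is convex on every line that misses the origin and, by continuity, on every line. Being positively homogeneous, $g$ is the support function of a compact convex set $K_1$, and $K=K_1+\bar D(0,1)$. Since $K\subset\mathcal G$, we have $K_1\subset\mathcal A$, and therefore $K\subset\mathcal Z$. ∎

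## References

[1] A. Jain and D. Ghose, "Trajectory-constrained collective circular motion with different phase arrangements," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[2] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories," *Automatica*, vol. 149, 2023.

[3] S. Singh and A. Jain, "Möbius transformation-based circular motion control for unicycle robots in nonconcentric circular geofences," arXiv:2405.06989, 2024.

[4] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[5] S. Singh and A. Jain, "Phase-coordinated circular formation control of unicycle agents under non-concentric boundary constraints," arXiv:2509.08534, 2025.

[6] S. Singh, A. Singh, A. Tiwari, L. Briñón-Arranz, and K. Fujisawa, "Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems," arXiv:2611.09112, 2026.

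[7] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[8] M. Trende and P. Ögren, "Least restrictive halfplane control barrier functions for an autonomous hydrofoil boat with moving obstacles," arXiv:2611.34463, 2026.

[9] P. K. Agarwal, T. Biedl, S. Lazard, S. Robbins, S. Suri, and S. Whitesides, "Curvature-constrained shortest paths in a convex polygon," *SIAM J. Comput.*, vol. 31, 2002.

[10] H.-K. Ahn, O. Cheong, J. Matoušek, and A. Vigneron, "Reachability by paths of bounded curvature in a convex polygon," arXiv:1008.4244, 2010.

[11] J. Lewin and J. V. Breakwell, "The surveillance-evasion game of degree," *J. Optim. Theory Appl.*, vol. 16, 1975.

[12] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

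[13] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," in *Nonlinear Analysis, Differential Equations and Control*. Kluwer, 1999.

[14] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[15] N. C. Saldanha and P. Zühlke, "Components of spaces of curves with constrained curvature on flat surfaces," *Pacific J. Math.*, vol. 281, 2016.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
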